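# Settling times of least squares gains in adaptive stochastic approximation schemes

Claude

*Autonomous unpublished manuscript*

(regression/last exit time/large deviations/exponential martingale)

**ABSTRACT** In the linear model $y=\beta(x-\theta)+\epsilon$, let the levels be chosen by $x_{n+1}=x_n-y_n/(nb_n)$, where $b_n$ is the least squares slope truncated to an interval $[B',B]$ with $0<B'<\beta<B$. For each $b\ne\beta$ in this interval and two classes of errors, the probability that $b_n$ lies at or beyond $b$ at stage $n$, or at any later stage, is shown to be $n^{-\kappa+o(1)}$. For normal errors, $\kappa=\frac12(1-\beta/b)^2$ if $b\ge\beta/2$, and $\kappa=\frac12+(\beta-2b)/B$ otherwise. For errors with an exponential moment and a positive continuous density whose two tails are heavier than every normal tail, $\kappa=\max(0,\frac12-\beta/b)$. Thus, when $B\ge2\beta$, the last stage at which $b_n\ge2\beta$ has tail exponent $1/8$ in the first case and no finite moment of positive order in the second.

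---

Throughout, the errors $\epsilon,\epsilon_1,\epsilon_2,\dots$ are independent and have a common distribution with mean 0, variance $\sigma^2>0$, and $Ee^{t|\epsilon|}<\infty$ for some $t>0$. Responses

$$y_i=\beta(x_i-\theta)+\epsilon_i \tag*{[1]}$$

are observed at levels generated from an arbitrary constant $x_1$ by

$$x_{i+1}=x_i-y_i/(ib_i). \tag*{[2]}$$

Given bounds $0<B'<\beta<B$, write $t^*=\max\{B',\min(t,B)\}$. The gains are

$$b_n=\hat\beta_n^{\,*},\qquad \hat\beta_n=I_n^{-1}\sum_1^n(x_i-\bar x_n)y_i,\qquad I_n=\sum_1^n(x_i-\bar x_n)^2, \tag*{[3]}$$

with $\hat\beta_n$ equal to a fixed constant when $I_n=0$.

For a class of gains that includes [3], Lai and Robbins (1) showed that $x_n-\theta=O(n^{-1/2}(\log\log n)^{1/2})$ a.s. (almost surely) on the event $\{\limsup b_n<2\beta\}$. They also showed that this rate sets in along any sufficiently long run of stages with $b_j\le(2-\eta)\beta$. The value $2\beta$ is critical, since a constant gain above it gives a slower rate (2). For the gains [3], it is known that $b_n\to\beta$ a.s., that the scheme is asymptotically efficient, and that $(\log n)^{1/2}(b_n-\beta)\to N(0,\beta^2)$ in distribution (2, 3). Ref. 4 treats multivariate schemes, and ref. 5 gives a recent account.

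The gain therefore settles below $2\beta$ eventually. How long does this take? For $b\in[B',B]$ with $b\neq\beta$, define

$$D_n=\{(b-\beta)(b_n-b)\ge0\},\qquad L(b)=\sup\{n:D_n\text{ occurs}\},$$

where $\sup\emptyset=0$. Thus $L(b)$ is the last stage at which the gain is at or beyond $b$. Replacing $b_n$ by $\hat\beta_n$ does not change $D_n$.

**THEOREM 1.** *In the scheme [1]–[3], suppose that the errors are normal. Then for every $b\in[B',B]$ with $b\ne\beta$,*

$$P(D_n)=n^{-\kappa(b)+o(1)},\qquad P\{L(b)\ge n\}=n^{-\kappa(b)+o(1)}, \tag*{[4]}$$

*where*

$$\kappa(b)=\begin{cases}\frac12(1-\beta/b)^2, & b\ge\beta/2,\\[2pt] \frac12+(\beta-2b)/B, & b<\beta/2.\end{cases} \tag*{[5]}$$

At $b=2\beta$ the exponent is $1/8$, whereas extrapolation of the normal limit law would suggest $1/2$. Informally, an overestimate of the slope shortens the steps and so withholds the information needed to correct it.

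The normal limit law is the same for all error distributions, but the exponent is not. The next theorem covers, for example, double exponential and logistic errors. For these, $2\beta$ is exactly the level above which a wrong gain becomes polynomially unlikely.

**THEOREM 2.** *In the scheme [1]–[3], suppose that $\epsilon$, besides having an exponential moment, has a positive continuous density $p$ with $\log p(t)=o(t^2)$ as $|t|\to\infty$. Then [4] holds with $\kappa(b)$ replaced by*

$$\kappa_0(b)=\left(\tfrac12-\beta/b\right)^+. \tag*{[6]}$$

*The upper bounds with exponent $\kappa_0(b)$ hold without the assumption on the density.*

Summation gives the following consequence.

**COROLLARY.** *Let $B\ge2\beta$. Under the assumptions of Theorem 1, $EL(2\beta)^r$ is finite for $0<r<1/8$ and infinite for $r>1/8$, and the expected number of stages $k\le n$ with $b_k\ge2\beta$ is $n^{7/8+o(1)}$. Under the assumptions of Theorem 2, $EL(2\beta)^r=\infty$ for every $r>0$, and this expected number is $n^{1-o(1)}$.*

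The closest earlier results are those of refs. 2 and 3, which describe typical behavior. Later work gives almost sure results for least squares in adaptive learning (6) and self-tuning regulation (7). Large deviations have been studied for the iterates of schemes with prescribed gains (8) and for the drift estimate of an Ornstein–Uhlenbeck process, where a rate function with two branches also occurs (9). In those problems no slope estimate is fed back into the dynamics. Polynomial tails also arise for bandit rules that gather only logarithmic information (10). We know of no earlier determination of the exponents in [4]. Our lower bounds use the familiar change of measure method (cf. ref. 11).

For the proofs we take $\theta=0$ and $\sigma=1$. Let $\mathcal F_i=\sigma(\epsilon_1,\dots,\epsilon_i)$, and call a sequence predictable if its $i$th term is $\mathcal F_{i-1}$-measurable. The letter $C$ denotes positive constants that may change from line to line. Put

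$$e_n=\sum_1^n\epsilon_i,\qquad A_n=\sum_1^nx_i^2,\qquad M_n=\sum_1^nx_i\epsilon_i,\qquad W_n=nx_{n+1}^2 .$$

From [3], and by squaring [2],

$$I_n=A_n-n\bar x_n^2,\qquad (\hat\beta_n-\beta)I_n=M_n-\bar x_ne_n, \tag*{[7]}$$

$$W_i-W_{i-1}=x_i^2-2x_iy_i/b_i+y_i^2/(ib_i^2). \tag*{[8]}$$

The gain $b_i$ is not predictable, and we treat it as in Condition C of ref. 1. Let $b_i'$ be the value that $b_i$ would have if $\epsilon_i$ were 0. Let $u_i=(x_i-\bar x_i)/I_i$, with $u_i=0$ if $I_i=0$. Both sequences are predictable. Since $(x_i-\bar x_i)^2\le I_i-I_{i-1}$,

$$|b_i-b_i'|\le\min(|u_i\epsilon_i|,B),\qquad \sum_{i>j}u_i^2\le1/I_j. \tag*{[9]}$$

Let $V_j=\sum_{i>j}\min(u_i^2,1)$. We use Ville's inequality repeatedly: a nonnegative supermartingale starting at 1 ever reaches $e^g$ with probability at most $e^{-g}$. The first two lemmas hold for every slope $\beta>0$, whether or not it lies in $(B',B)$, and their constants do not depend on $x_1$.

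**LEMMA 1.** *Let $g\ge1$, $\lambda>0$, $\eta>0$ and $j\ge0$ be nonrandom. Let $z_i$ and $w_i\ge0$ be predictable, and let $\psi_i$ be predictable random functions on $[B',B]$ with $|\psi_i|\le\eta$. Suppose that $\eta$ and the Lipschitz constants of the $\psi_i$ are bounded by a fixed constant. Each of the following holds outside an event of probability $Ce^{-g}$.*

*(a) $\sum_1^kw_iy_i^2\ge\sum_1^kw_i-C\lambda\sum_1^kw_i^2-g/\lambda$ for all $k$.*

*(b) $V_0\le Cg$.*

*(c) If the errors are normal, or if $\lambda|z_i|\le\eta$ for all $i>j$, then for all $k>j$,*

$$\Big|\sum_{j+1}^kz_i\psi_i(b_i)\epsilon_i\Big|\le\lambda\sum_{j+1}^kz_i^2+C(\eta^2g+V_j)/\lambda. \tag*{[10]}$$

*(d) If $g=2\log n$, then without either condition in (c), [10] holds for $k\le2n$ with last term $C(\log n)^5/\lambda$.*

*Proof:* We have $Ee^{-t(\mu+\epsilon)^2}\le e^{-t+Ct^2}$ for all real $\mu$ and $t\ge0$. For $|\mu|\le4$ this follows from $e^{-x}\le1-x+x^2/2$ $(x\ge0)$. For $|\mu|>4$ it follows from $P\{(\mu+\epsilon)^2\ge4\}\ge\frac12$. Ville's inequality, with $t=\lambda w_i$, gives (a).

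Taking $w_i=1$ and $\lambda$ small in (a), we get $\sum_1^my_i^2\ge m/2$ for $m=\lceil Cg\rceil$. Then

$$4I_{m+1}\ge\sum_1^m(x_{i+1}-x_i)^2\ge1/(2mB^2),$$

and (b) follows from $V_0\le m+1+1/I_{m+1}$.

Let $\xi_i=\psi_i(b_i)\epsilon_i$ and $\nu_i=E(\xi_i\mid\mathcal F_{i-1})$. By [9], $|\nu_i|\le C\min(|u_i|,1)$, so that

$$\sum_{j+1}^k|z_i\nu_i|\le\frac\lambda2\sum_{j+1}^k z_i^2+CV_j/\lambda .$$

Since $|\xi_i|\le\eta|\epsilon_i|$, there is a $C_0$ such that $E(e^{t(\xi_i-\nu_i)}\mid\mathcal F_{i-1})\le e^{C_0\eta^2t^2}$ for $|t|\le1/(C_0\eta)$, and for all $t$ in the normal case. Ville's inequality, with $t=\pm\lambda z_i/(2C_0\eta^2)$, gives (c).

For (d), replace $\xi_i$ by 0 when $|\epsilon_i|>\log^2n$. Outside an event of probability $Cn^{-2}$ this changes no term with $i\le2n$, and it changes $\nu_i$ by at most $C/n$. By Hoeffding's lemma the exponential bound now holds for all $t$, with $\eta\log^2n$ in place of $\eta$. Together with (b), this gives (d). ∎

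When $\psi_i(t)$ is $1$ or $1/t$, we take $\eta=\max(1,1/B')$ and use (b) to write the last term of [10] as $Cg/\lambda$. The proof of Lemma 1 uses [1] only through the predictability of $y_i-\epsilon_i$.

From now on, $n$ is large and $h=\log n$.

**LEMMA 2.** *Let $1\le g\le Kh$, where $K$ is fixed. The following hold outside an event of probability $Ce^{-g}$.*

*(a) $e_k^2\le Cgk$ and $A_k\le C(I_k+g)$ for $n\le k\le2n$.*

*(b) $A_n\ge h/C$, provided that the errors are normal or that $|x_i|\le1/h$ for $\sqrt n<i\le n$.*

*Proof:* The bound on $e_k$ is [10] with $z_i=1$ and $\lambda=(g/n)^{1/2}$. With $z_i=1/i$, $j=\lfloor n/8\rfloor$ and $\lambda=(gn)^{1/2}$, [10] shows that every sum of $\epsilon_i/(ib_i)$ over a subinterval of $[n/4,2n]$ is $O((g/n)^{1/2})$.

Choose $i_1\in[k/4,k/2]$ and $i_2\in[3k/4,k]$ at which $(x_i-\bar x_k)^2\le CI_k/k$. By [2],

$$x_{i_1}-x_{i_2}=\sum_{i_1\le i<i_2}\frac{\beta\bar x_k+\beta(x_i-\bar x_k)+\epsilon_i}{ib_i}.$$

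The coefficient of $\bar x_k$ is at least $\beta/(4B)$. The Schwarz inequality therefore gives $k\bar x_k^2\le C(I_k+g)$, which proves (a).

For (b), let $\phi_i=1-i/n$ for $\sqrt n<i\le n$, and $\phi_i=0$ otherwise. Partial summation gives $\sum\phi_i(W_i-W_{i-1})\le A_n$. Lemma 1(a), with $\lambda=g$, gives $\sum\phi_iy_i^2/i\ge h/3$. Hence by [8] and [10],

$$h/(3B^2)\le CA_n+2\sum\phi_ix_i\epsilon_i/b_i\le(C+2\lambda)A_n+CKh/\lambda .$$

In the nonnormal case, [10] is applied here to $z_i=\phi_ix_i1\{|x_i|\le1/h\}$. Now take $\lambda$ to be a large constant. ∎

We turn to the upper bounds. Fix $0<\delta<\frac14$, and let $m=\lfloor n^{\delta/3}\rfloor$ and $N=\lceil n^{1-\delta}\rceil$. Call an event *negligible* if its probability is at most $n^{-2+o(1)}$. In the next two proofs, Lemmas 1 and 2 are used with $g=2h$.

**LEMMA 3.** *Suppose that the errors are normal or that $b>2\beta$. Outside a negligible event, if $D_k$ occurs for some $k\in[n,2n]$, then*

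$$A_k\le Ch^5,\qquad |x_i|\le h^3/\sqrt i\ \text{ and }\ e_i^2\le Chi\quad(m\le i\le k), \tag*{[11]}$$

$$A_{\lfloor n^\delta\rfloor}\ge h/C,\qquad A_N-A_m\le Ch. \tag*{[12]}$$

*Proof:* Lemma 2(a), applied on dyadic ranges, gives the bound on $e_i$ and the inequality $A_k\le C(I_k+h)$. In particular, $|\bar x_ie_i|\le C(hA_k)^{1/2}$ for $m\le i\le k$. By [7] and Lemma 1(d),

$$|b-\beta|I_k\le2\lambda A_k+Ch^5/\lambda .$$

A small constant $\lambda$ gives $A_k\le Ch^5$. For normal errors, Lemma 1(c) gives $A_k\le Ch$ in the same way.

We may assume that $|\epsilon_i|\le h^2$ for $i\le2n$. Summing [8] and using Lemma 1(d) then yields $W_i\le Ch^5$ for $i\le k$. This proves [11]. Lemma 2(b) now gives the first part of [12].

It remains to prove the second part of [12] when $b>2\beta$. Replace $x_i$ by 0 in the martingale sums whenever $|x_i|>h^3/\sqrt i$. This operation is predictable, and by [11] it changes no term with $m<i\le k$. Hence [10] is available for sums that start at or after $m$, both here and in the next proof.

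Fix $b^\circ\in(2\beta,b)$. Suppose first that $\hat\beta_l\le b^\circ$ for some $l\in[m,k]$. Since $I_l\le I_k$, [7] and [10] give

$$(b-b^\circ)I_k\le(\hat\beta_k-\beta)I_k-(\hat\beta_l-\beta)I_l\le3\lambda A_k+Ch/\lambda ,$$

so that again $A_k\le Ch$.

Otherwise $b_i>b^\circ$ throughout $[m,k]$. Then [8] and [10] give $W_i\ge\alpha T_i$ on this range, where $T_i=A_i-A_m-Ch$ and $\alpha>0$ is a constant. Since $T_{i+1}-T_i=W_i/i$, we have $T_{i+1}\ge(1+\alpha/i)T_i$. If $T_N\ge1$, it follows that $A_n\ge n^{\alpha\delta}/C$, contrary to [11]. ∎

Let $n_j=\lceil e^{j\sqrt h}\rceil$. A *block* is an interval $(n_j,n_{j+1}]$ with $n^\delta\le n_j<n_{j+1}\le N$. It is *light* if $A_{n_{j+1}}-A_{n_{j-1}}\le h^{3/4}$. For a set $J$ of blocks and a real number $s$, define on each block $(n_j,n_{j+1}]$ of $J$

$$\tilde b_i=b_{n_j},\qquad \phi_i=\min\Big\{1,\ \frac{\log(i/n_j)}{h^{1/4}},\ \frac{\log(n_{j+1}/i)}{h^{1/4}}\Big\},\qquad d_i=\phi_i(\tilde b_i-2s)^+ .$$

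Put $\phi_i=d_i=0$ and $\tilde b_i=B$ elsewhere. For each fixed $J$ these sequences are predictable. There are at most $2^{\sqrt h}=n^{o(1)}$ sets $J$.

**LEMMA 4.** *Fix $s$. In the situation of Lemma 3, the following hold outside a further negligible event. All but $O(h^{1/4})$ blocks are light. On each light block, including its left endpoint, $i\bar x_i^2\le3h^{3/4}$. Uniformly over all sets $J$ of light blocks,*

$$\sum\Big\{d_ix_i(y_i-sx_i)-\tfrac12d_i^2x_i^2\Big\}\ \ge\ \sum\frac{\phi_i}{i}\Big(\frac12-\frac{s}{\tilde b_i}\Big)^+-o(h). \tag*{[13]}$$

*Proof:* The first assertion follows from [12]. On a light block,

$$i\bar x_i^2\le2(n_{j-1}/i)A_k+2h^{3/4}\le3h^{3/4}.$$

Consequently $I_i\ge h/C$, $I_i-I_{n_j}\le4h^{3/4}$ and $|\bar x_ie_i|\le Ch^{7/8}$ for $n_j\le i\le n_{j+1}$. By [10] with $\lambda=h^{1/8}$, also $|M_i-M_{n_j}|\le Ch^{7/8}$. Thus [7] gives $|\hat\beta_i-\hat\beta_{n_j}|\le Ch^{-1/8}(1+|\hat\beta_{n_j}|)$. After truncation this becomes

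$$|b_i-\tilde b_i|\le Ch^{-1/8}. \tag*{[14]}$$

Let $w_i=d_i\tilde b_i/2$. Since $|w_i-w_{i+1}|\le Ch^{-1/4}/i$, partial summation and [12] give $\sum w_i(W_i-W_{i-1})=O(h^{3/4})$. By [8],

$$\sum w_i(2x_iy_i/b_i-x_i^2)=\sum w_iy_i^2/(ib_i^2)+O(h^{3/4}).$$

By [14] and Lemma 1(a) with $\lambda=h$, the right side is at least $\sum w_i/(i\tilde b_i^2)-o(h)$. This is the right side of [13].

On the left side we replace $b_i$ by $\tilde b_i$. The error arising from the part $\beta x_i$ of $y_i$ is $O(h^{7/8})$, by [12] and [14]. For the part $\epsilon_i$, let $\psi_i(t)$ be $1/t-1/\tilde b_i$ truncated at $\pm h^{-1/9}$. By [14], the truncation does not affect $\psi_i(b_i)$ on light blocks. Apply [10] with $z_i=w_ix_i$ and $\eta=\lambda=h^{-1/9}$, starting at the left endpoint $l$ of the first block of $J$. Since $V_l\le1/I_l\le C/h$, this error is $O(h^{8/9})$.

Finally, $s+d_i/2\le\tilde b_i/2$ whenever $d_i>0$. The $i$th term on the left of [13] is therefore at least $w_i(2x_iy_i/\tilde b_i-x_i^2)$. The union of the exceptional events over all blocks and all $J$ is negligible. ∎

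*Proof of the upper bounds in Theorems 1 and 2:* We may assume that the errors are normal or that $b>2\beta$, since otherwise $\kappa_0(b)=0$. The relevant exponent then lies in $(0,2)$. It suffices to bound the probability that $D_k$ occurs for some $k\in[n,2n]$ and to sum over dyadic ranges. Suppose that there is such a $k$ and that the conclusions of Lemmas 3 and 4 hold.

For a predictable sequence $f$, put $t_i=f_i-\beta x_i$ and

$$\Lambda_k(f)=\tfrac12\sum_1^k\{\epsilon_i^2-(y_i-f_i)^2\}=\sum_1^k(t_i\epsilon_i-\tfrac12t_i^2).$$

We shall show that $\Lambda_k(f)$ is large for some $f$ in a fixed family of $n^{o(1)}$ sequences. The least squares decomposition gives

$$\Lambda_k(sx+\mu)=q_k(s)+\tfrac k2\big\{\bar\epsilon_k^2-(\bar\epsilon_k+(\beta-s)\bar x_k-\mu)^2\big\}, \tag*{[15]}$$

where $q_k(s)=\frac12\{(\hat\beta_k-\beta)^2-(\hat\beta_k-s)^2\}I_k$. By [11], some point $\mu_s$ of the grid $\{r/\sqrt n:r\in\mathbb Z,\ |r|\le h^3\}$ satisfies

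$$\Lambda_k(sx+\mu_s)\ge q_k(s)-1 .$$

Adding $d_ix_i$ to $sx_i+\mu_s$ increases $\Lambda_k$ by the left side of [13] minus $\mu_s\sum d_ix_i$. The last quantity is $O(h^3(Nh/n)^{1/2})=o(1)$. With $\gamma=1-(1-\beta/b)^2$, direct calculation shows that for every $i$,

$$\begin{aligned}\gamma q_i(b)+(1-\gamma)q_i(0)&=(\beta/b)(b-\beta)(\hat\beta_i-b)I_i,\\ q_i(2b-\beta)&=2(b-\beta)(\hat\beta_i-b)I_i.\end{aligned} \tag*{[16]}$$

Both expressions are nonnegative at $i=k$.

*Normal errors.* Let $J$ consist of all light blocks, so that $\sum\phi_i/i\ge(1-2\delta)h-o(h)$.

If $b\ge\beta/2$, then $0\le\gamma\le1$. Consider the sequences $bx_i+\mu_b$ and $d_ix_i+\mu_0$, the latter formed with $s=0$. By [13] and [16], the average of their values of $\Lambda_k$, with weights $\gamma$ and $1-\gamma$, is at least $\frac12(1-\gamma)(1-2\delta)h-o(h)$.

If $b<\beta/2$, take $s=2b-\beta<0$ and $f_i=(s+d_i)x_i+\mu_s$. Since $\tilde b_i\le B$, [13] and [16] give $\Lambda_k(f)\ge(\frac12-s/B)(1-2\delta)h-o(h)$.

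In either case, one of $n^{o(1)}$ sequences, indexed by $J$ and a grid point, has $\Lambda_k(f)\ge(1-2\delta)\kappa(b)h-o(h)$. Each $e^{\Lambda(f)}$ is a martingale. Apply Ville's inequality and let $\delta\to0$.

*General errors, $b>2\beta$.* Let $l$ be the first left endpoint of a light block at which $\hat\beta_l<b$, and let $l=N$ if there is none. Let $J_1$ and $J_2$ consist of the light blocks before and after $l$. For $i\le l$ take $f_i=(\beta+d_i)x_i$, formed with $s=\beta$ and $J=J_1$. Since $\tilde b_i\ge b$ on $J_1$, [13] gives

$$\Lambda_l(f)\ge\kappa_0(b)\sum_{J_1}\phi_i/i-o(h).$$

If $J_2$ is empty, continue with $f_i=\beta x_i$. Otherwise continue with either $bx_i+\mu_b$ or $d_ix_i+\mu_0$, the latter formed with $s=0$ and $J=J_2$. By [15], [11] and Lemma 4,

$$\Lambda_l(sx+\mu_s)\le q_l(s)+|e_l|\,|(\beta-s)\bar x_l-\mu_s|=q_l(s)+o(h).$$

The first expression in [16] is nonpositive at $i=l$ and nonnegative at $i=k$. Hence the weighted average of the two increments $\Lambda_k-\Lambda_l$ is at least $\frac12(1-\gamma)\sum_{J_2}\phi_i/i-o(h)$. Because $\frac12(1-\gamma)\ge\kappa_0(b)$, one of the continuations has

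$$\Lambda_k(f)\ge(1-2\delta)\kappa_0(b)h-o(h).$$

There are again only $n^{o(1)}$ possible sequences. For the one selected, $t_i=0$ for $i\le n^\delta$, and $|t_i|\le1/h$ for all $i\le k$ by [11]. We may therefore replace $t_i$ by 0, in every sequence of the family, whenever $|t_i|>1/h$. Since $\log Ee^{t\epsilon}\sim t^2/2$ as $t\to0$, each $e^{(1-\delta)\Lambda(f)}$ is then a supermartingale for large $n$. Apply Ville's inequality and let $\delta\to0$. ∎

For the lower bounds we need the typical behavior of the scheme under other slopes. For $B'<c<B$ and fixed $x_1$, the next lemma is essentially contained in refs. 2 and 3. We include a proof because we require slopes outside this interval and uniformity in $x_1$.

**LEMMA 5.** *Suppose that the errors are normal and that the slope in [1] is $c>B'/2$. Let $a(c)=1/\{c^*(2c-c^*)\}$. Then in probability, uniformly for bounded $x_1$,*

$$\hat\beta_n\to c,\qquad A_n/h\to a(c),\qquad (|M_n|+W_n+n\bar x_n^2+n\bar y_n^2)/h\to0 .$$

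*Proof:* Use Lemmas 1 and 2 with $g=\sqrt h$ and $\lambda=h^{-1/4}$. Outside an event of probability $Ce^{-\sqrt h}$, for $n\le k\le2n$,

$$|M_k|\le h^{-1/4}A_k+Ch^{3/4},\qquad |\bar x_ke_k|\le Ch^{1/4}A_k^{1/2},\qquad A_k\ge h/C,\qquad I_k\ge A_k/C.$$

By [7], $|\hat\beta_k-c|\le Ch^{-1/4}$. Summing over dyadic $n$ shows that $\sup_{k\ge j}|\hat\beta_k-c|\to0$ in probability as $j\to\infty$, uniformly in $x_1$.

Let $j=\lceil\sqrt h\rceil$. Since $|1-c/(ib_i)|\le1$ for $i\ge c/B'$, we have $\max_{i\le j+1}|x_i|\le C(|x_1|+\sum_1^j|\epsilon_i|/i)$. Thus $A_j+W_j=o_p(h)$. Now sum [8], using [10] as above, the convergence of $\sum(\epsilon_i^2-1)/i$, and the Schwarz inequality for $\sum x_i\epsilon_i/i$. Uniformly in $j\le l\le n$, we obtain

$$W_n-W_l+(2c/c^*-1)(A_n-A_l)=(c^*)^{-2}\log(n/l)+o_p(A_n+h). \tag*{[17]}$$

The choice $l=j$ gives $A_n=O_p(h)$, and hence $M_n=o_p(h)$. Because $\sum_{i<n}W_i/i\le A_n$, some $l\in[ne^{-2\sqrt h},ne^{-\sqrt h}]$ has $W_l=O_p(\sqrt h)$. For this $l$, [17] gives $W_n+A_n-A_l=o_p(h)$. Therefore

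$$n\bar x_n^2\le2(l/n)A_n+2(A_n-A_l)=o_p(h),$$

and so $n\bar y_n^2=o_p(h)$. Returning to $l=j$ in [17], we get $A_n/h\to a(c)$. ∎

*Proof of the lower bound in Theorem 1:* Since $D_n\subset\{L(b)\ge n\}$, it suffices to bound $P(D_n)$. Let $P'$ be a law, possibly depending on $n$, under which $y_i=f_i+\epsilon_i'$ with $f_i$ predictable and the $\epsilon_i'$ independent standard normal. Suppose that

$$P'(D_n)\to1,\qquad \sum_1^n(f_i-\beta x_i)^2\le(2\Gamma+o_p(1))h\quad\text{under }P'. \tag*{[18]}$$

The martingale part of $\log(dP'/dP)$ on $\mathcal F_n$ is then $O_p(\sqrt h)$. Hence $\log(dP'/dP)\le(\Gamma+o_p(1))h$ under $P'$, and $P(D_n)\ge n^{-\Gamma-o(1)}$.

If $b\ge\beta/2$, take $f_i=cx_i$, with $c$ slightly beyond $b$ on the side away from $\beta$. By Lemma 5, [18] holds with $\Gamma=\frac12(c-\beta)^2a(c)$. This tends to $\kappa(b)$ as $c\to b$.

If $b<\beta/2$, we first hold the gain at its *upper* bound, so that little information accumulates, and then let the responses show a negative slope. Put

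$$s=2b-\beta<0,\qquad c=B-s,\qquad a=a(c)=\frac1{B(B-2s)},\qquad \Delta_0=\frac{(c-b)a}{\beta-b}.$$

Fix $\Delta>\Delta_0$, and take $\zeta>0$ so small that $ca+s\Delta+\zeta\sqrt\Delta<b(a+\Delta)$. Let $X=Y=0$ on $[0,1)$ and $X(1)=0$, and for $t\ge1$ solve

$$X'=-\frac{Y}{tH^*},\qquad Y=sX-\zeta1_{[1,2]},\qquad H(t)=\frac{ca+\int_0^t(X-\bar X(t))Y}{a+Q(t)}. \tag*{[19]}$$

Here $\bar X(t)=t^{-1}\int_0^tX$ and $Q(t)=\int_0^t(X-\bar X(t))^2$. This is a system for the vector $(X,\int X,\int Y,a+\int X^2,ca+\int XY)$, locally Lipschitz in that vector. Since $|X'|\le C(1+|X|)$, it has a unique global solution.

The function $X$ is nondecreasing, $X(2)>0$, and $X'(t)\ge|s|X(2)/(Bt)$ for $t\ge2$. Thus $X(3t/4)-X(t/2)$ is bounded away from 0 for $t\ge4$, and $Q(t)\to\infty$. Choose $T>1$ with $Q(T)=\Delta$. By the Schwarz inequality and the choice of $\zeta$, we have $H(T)<b$.

Now put $m=\lfloor n/T\rfloor$, $r=(h/m)^{1/2}$, $\rho=(s-\beta)\bar X(T)/\beta$, $X_i=x_i/r-\rho$ and $Y_i=y_i/r$. Define $P'$ by

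$$f_i=rcX_i\quad(i\le m),\qquad f_i=r\big(sX_i-\zeta1\{i\le2m\}\big)\quad(i>m).$$

Up to stage $m$ this is the model [1] with slope $c$ and root $\rho r$, and $\rho r\to0$. By Lemma 5, at $k=m$ the vector

$$\Big(X_{k+1},\ \frac1m\sum_1^kX_i,\ \frac1m\sum_1^kY_i,\ \frac1m\sum_1^kX_i^2,\ \frac1m\sum_1^kX_iY_i\Big)$$

tends in probability to $(0,0,0,a,ca)$.

For $m<k\le n$, this vector obeys the difference equations of step $1/m$ corresponding to [19], with $t=k/m$ and with $\hat\beta_k$ in the role of $H$. The perturbations are the partial sums of $\epsilon_i'/(rib_i)$, $\epsilon_i'/(rm)$ and $X_i\epsilon_i'/(rm)$. The first two are uniformly $O_p(h^{-1/2})$, by [10] as in the proof of Lemma 2(a). Gronwall's inequality then gives $\max_{m<i\le n}|X_i|=O_p(1)$, so the third is also uniformly $O_p(h^{-1/2})$. The denominator of $\hat\beta_k$ in these coordinates is $I_k/h\ge I_m/h$, which tends to $a>0$.

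A second application of Gronwall's inequality shows that the vector converges to the solution of [19], uniformly on $[1,T]$, in probability. In particular $\hat\beta_n\to H(T)$, and so $P'(D_n)\to1$. Moreover, by the choice of $\rho$,

$$\begin{aligned}\frac1h\sum_1^n(f_i-\beta x_i)^2&\to(c-\beta)^2a+\beta^2\rho^2+\int_1^T(Y-\beta X-\beta\rho)^2\\&=(c-\beta)^2a+\int_0^T\big\{(s-\beta)(X-\bar X(T))-\zeta1_{[1,2]}\big\}^2\\&\le(c-\beta)^2a+\{(\beta-s)\sqrt\Delta+\zeta\}^2 .\end{aligned}$$

As $\zeta\to0$ and $\Delta\to\Delta_0$, the last bound tends to

$$a\{(c-\beta)^2+4(\beta-b)(c-b)\}=a(c-s)^2=1-2s/B=2\kappa(b).\qquad∎$$

*Proof of the lower bound in Theorem 2:* We first create a wrong estimate with a fixed number of large errors, and then preserve it. Fix $s>b/2$. Take $c>B'/2$ beyond $b$ on the side away from $\beta$, so close to $b$ that $s>c^*/2$. We show that

$$P(D_n)\ge n^{-\Gamma-o(1)},\qquad \Gamma=\frac{(s-\beta)^2}{2c^*(2s-c^*)} .$$

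This suffices. Indeed, let $c\to b$, and take $s=\beta$, $s\downarrow\beta$ or $s=b-\beta$ according as $b<2\beta$, $b=2\beta$ or $b>2\beta$. In each case $\Gamma\to\kappa_0(b)$.

Fix a small $\eta>0$. In the rest of the proof, $C$ does not depend on $\eta$, $m$ or $R$. By Lemma 5, there are a fixed $m\ge\eta^{-4}$ and a vector $y^0\in\mathbb R^m$ with $y_1^0\ne0$ such that the scheme started at 0 and given the responses $y^0$ satisfies

$$\Big|\sum_1^mx_iy_i-cA_m\Big|+W_m+m\bar x_m^2+m\bar y_m^2<\eta A_m .$$

The levels are homogeneous of degree 1 in $(x_1,y_1,\dots,y_m)$, and continuous where $y_1\neq0$. For large $R$, the inequality therefore holds for the actual $x_1$ and all response vectors within distance 1 of $Ry^0$. For these vectors, $A_m$ and $I_m$ are of exact order $R^2$.

Given such responses, $x_{m+2}$ is a continuous function of $y_{m+1}$ that vanishes at some point with $|y_{m+1}|\le(m+1)B|x_{m+1}|$. Its Lipschitz constant within distance 1 of this point is bounded in $R$, because $u_{m+1}=O(1/R)$. Hence $W_{m+1}\le1$ for $y_{m+1}$ in an interval of fixed length about this point.

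Rename $m+1$ as $m$. We have found an event $G\in\mathcal F_m$ on which $A_m$ is of exact order $R^2$ and

$$W_m\le1,\qquad |M_m-(c-\beta)A_m|+m\bar x_m^2+e_m^2/m\le C\eta A_m. \tag*{[20]}$$

The responses in $G$ form a set of Lebesgue measure bounded away from 0, and the corresponding errors are $O(R)$. The assumption on $p$ therefore gives $-\log P(G)=o(R^2)$. Choose $R=R_n$ with $R^2/h\to\infty$ so slowly that $P(G)=n^{-o(1)}$.

We now work conditionally on $\mathcal F_m$, on the event $G$. Let

$$U_k=A_{k+1}-A_m+|M_k-M_m|+(e_k-e_m)^2/k .$$

Let $\tau$ be the first $k\ge m$ for which $W_k>\sqrt k$ or $U_k>\eta A_m$, and let $\tau'=\min(\tau,n)$. By [7] and [20],

$$|\hat\beta_k-c|\le C\eta,\qquad |b_{k+1}'-c^*|\le C\eta\qquad(m\le k<\tau).$$

Thus, for small $\eta$, $\tau>n$ implies $D_n$.

Define $P'$ by giving $\epsilon_i$, for $m<i\le\tau'$, the conditional density proportional to $e^{t_iv}p(v)$, where $t_i=(s-\beta)x_i$. For these $i$ we have $|x_i|\le m^{-1/4}\le\eta$. The tilted law therefore has mean $t_i(1+O(\eta))$, second moment $1+O(\eta)$, bounded third absolute moment, and relative entropy $\frac12t_i^2(1+O(\eta))$. Since $\sum_{i>m}u_i^2\le1/I_m\to0$, [8] and [9] give

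$$E'(W_i-W_{i-1}\mid\mathcal F_{i-1})\le-\Big(\frac{2s}{c^*}-1-C\eta\Big)x_i^2+\frac{(c^*)^{-2}+C\eta}{i}+\frac{Cu_i^2}{\eta}. \tag*{[21]}$$

Summing [21] up to $\tau'$, we obtain

$$E'(A_{\tau'}-A_m)\le\Big\{\frac1{c^*(2s-c^*)}+C\eta\Big\}h,\qquad E'W_{\tau'}\le Ch .$$

Hence the relative entropy $\mathcal E$ of $P'$ with respect to $P(\cdot\mid\mathcal F_m)$ is at most $(\Gamma+C\eta)h$. Dividing [21] by $\sqrt i$ before summing gives $E'(W_{\tau'}/\sqrt{\tau'})\le C/\sqrt m\le C\eta$.

To bound $U_{\tau'}$, split $M_k-M_m$ and $e_k-e_m$ into compensators and martingales under $P'$. The compensators contribute at most $C(A_k-A_m)$ to $U_k$. The martingale part of $M$ has second moment $O(h)$ at $\tau'$. The martingale part of $e$ contributes $O(h)$ in expectation, by Doob's inequality on dyadic ranges. Thus $E'U_{\tau'}\le Ch$, and for large $n$,

$$P'(\tau\le n)\le C\eta+Ch/(\eta A_m)\le C\eta .$$

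The entropy inequality $\mathcal E\ge-P'(D_n)\log P(D_n\mid\mathcal F_m)-\log2$ now gives $P(D_n\mid\mathcal F_m)\ge n^{-\Gamma-C\eta}$ on $G$. Multiply by $P(G)$ and let $\eta\to0$. ∎

Both theorems concern the linear model. The deviations in Theorem 2 are produced by early levels far from $\theta$, so an extension to a general regression function would have to take its global shape into account. For nonnormal errors that do not satisfy the density condition, we have proved only the upper bound with exponent [6]. We have also not determined the factors $n^{o(1)}$ in [4], which decide whether $EL(2\beta)^{1/8}$ is finite for normal errors.

1. Lai, T. L. & Robbins, H. (1979) *Proc. Natl. Acad. Sci. USA* **76**, 3065–3067.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Stat.* **7**, 1196–1221.
3. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
4. Wei, C. Z. (1987) *Ann. Stat.* **15**, 1115–1130.
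5. Yu, Y., Banerjee, M. & Ritov, Y. (2025) arXiv:2508.17591.
6. Christopeit, N. & Massmann, M. (2019) *Electron. J. Stat.* **13**, 1646–1693.
7. Liu, Z. (2026) arXiv:2609.11831.
8. Kushner, H. J. (1984) *IEEE Trans. Autom. Control* **29**, 984–990.
9. Florens-Landais, D. & Pham, H. (1999) *J. Appl. Probab.* **36**, 60–77.
10. Fan, L. & Glynn, P. W. (2021) arXiv:2109.13595.
11. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6**, 4–22.
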